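\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\biboptions{authoryear}
\allowdisplaybreaks

\def\Kinf{\mathcal{K}_\infty}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Sharp conditions and constants for semiglobal input-to-state stability of sampled-data systems via approximate discrete-time models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semiglobal exponential input-to-state stability (ISS) is known to pass from an approximate model of a nonuniformly sampled system to the exact model when the two closed loops are suitably consistent. The known estimate more than doubles the gain and trades overshoot against decay rate. We prove a transfer theorem with a weaker consistency hypothesis, for every transient bound that has linear overshoot and contracts near the origin. Under the earlier hypotheses it gives the optimal overshoot, rate and gain simultaneously, to any prescribed accuracy. For locally Lipschitz plants it covers all consistent Runge-Kutta models, explicit or implicit. It also admits dynamic and discontinuous feedback of a noisy output, provided that the control is locally bounded, the closed-loop velocity obeys a linear growth bound and the ISS gain is linearly bounded at zero. Under a normalization, the contraction and gain conditions characterize the ISS bounds that, up to constant factors, certify the exact model of every such loop. Finally, under one-step consistency, we give an explicit sampling period that preserves a prescribed exponential rate, and show that its exponential dependence on the Lipschitz constant has the best possible exponent.
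\end{abstract}

\end{frontmatter}

\section{Introduction}

A digital controller for a nonlinear plant is usually designed on a numerical approximation of the map between consecutive samples, because the map itself is rarely available. The design produces a stability estimate for the approximation. One then needs to know whether the real loop is stable, how much of the estimate survives, and how fast the plant must be sampled.

The framework of \citet{NTK99} and \citet{NT04} gives practical stability of the exact model, that is, convergence to a neighbourhood of the origin that shrinks with the sampling period. Discontinuous laws are admitted there when a sufficiently regular Lyapunov function is available. Practical input-to-state stability (ISS) is treated by \citet{NL02} and, under nonuniform sampling, by \citet{VH19}. Convergence to the origin itself is obtained by \citet{NLPT09} under global hypotheses.

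The closest work is \citet{VCH}. Its Theorem~3.5 assumes that the approximate model is semiglobally exponentially ISS, with overshoot $K_a$, rate $\lambda_a$ and gain $\gamma_a$, and that the two closed loops satisfy a multistep consistency property (REPMC) with a function $\phi$. It concludes that the exact model has the same stability property, with
\begin{equation}\label{eq:old}
K_b=\frac{K_a+\eta}{\delta},\qquad
\lambda_b=\frac{\ln(1/\delta)}{\lambda_a^{-1}\ln\frac{K_a}{\delta-\eta}+1},\qquad
\gamma_b=\Big(\frac{K_a+\eta}{1-\delta}+1\Big)(\gamma_a+\phi),
\end{equation}
for any $0<\eta<\delta<1$. This gain exceeds $2(\gamma_a+\phi)$, and $\lambda_b$ approaches $\lambda_a$ only if $K_b\to\infty$. REPMC is verified in that paper for explicit Runge-Kutta models and static laws that make the closed loop Lipschitz. Later, \citet[Theorem~2.6]{VH22} showed that, without disturbances and under one-step consistency, semiglobal practical stability combined with local exponential stability is also transferred. They point out that asymptotic stability alone need not be.

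This paper strengthens the theorem of \citet{VCH} and determines the limits of the strengthening.
\begin{enumerate}[i)]
\item Theorem~\ref{thm:main} replaces REPMC by a weaker shadowing property, and exponential decay by any transient bound that has linear overshoot and contracts near the origin. Under the earlier hypotheses (see Remark~\ref{rem:reading}), \eqref{eq:old} becomes $K_b=K_a+\varepsilon$, $\lambda_b=\lambda_a-\varepsilon$, $\gamma_b=(1+\varepsilon)(\gamma_a+\phi)$, which is optimal up to $\varepsilon$.
\item For locally Lipschitz plants, locally bounded controls and a linearly bounded closed-loop velocity, shadowing holds for all consistent Runge-Kutta models, however irregularly the controller processes its noisy measurement. Stability of such a loop is transferred if, in addition to the above condition on the transient, its gain is $O(s)$ at zero (Corollary~\ref{cor:rk}). No Lyapunov function is assumed.
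\item For normalized bounds with linear overshoot, considered up to constant factors, the contraction and gain conditions are necessary for a guarantee that covers all these loops (Theorem~\ref{thm:nec}).
\item Under one-step consistency with Lipschitz constant $L$, and for $K_a>1$, a rate $\mu<\lambda_a$ is preserved with the same overshoot when the relative mismatch between the models is below $K_a^{-(L+\lambda_a)/(\lambda_a-\mu)}$, up to polynomial factors. The exponent is sharp, already for the Euler model of a linear planar plant (Theorems~\ref{thm:period} and~\ref{thm:sharp}).
\end{enumerate}

Several tools are borrowed. Restarting a finite-time comparison on long windows is the method of \citet{NLPT09} and \citet{VCH}, and \citet{HMS03} used it to recover nearly the full decay rate for stochastic equations. Treating discretization error as a disturbance in an ISS estimate is a theme of \citet{Gru02}. The example behind Theorem~\ref{thm:sharp} combines the small rotations of \citet{Mil69} with the logarithmic passage times of perturbed heteroclinic cycles \citep{SH90}.

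Section~\ref{sec:prel} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} applies them to a quantized loop for which REPMC fails, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The classes $\Kinf$ and $\KL$ have their usual meaning, and $|\cdot|$ is the Euclidean norm. The set of sequences $\{T_i\}_{i\ge0}$ with values in $(0,T)$ is $\Phi(T)$, and $t_k:=\sum_{i<k}T_i$. For a sequence $\{e_i\}$ we write $\|e\|:=\sup_i|e_i|$ and $\|e\|_k:=\max_{i<k}|e_i|$, with $\|e\|_0:=0$. The statement $\gamma(s)=O(s)$ always refers to $s\to0^+$. We identify $\R^2$ with $\mathbb{C}$, whose imaginary unit is $\ii$.

\subsection{Discrete-time models}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $u(t)=u_k$ on $[t_k,t_{k+1})$. The periods $T_k$ may vary (varying sampling rate, VSR), and $T_k$ is known at time $t_k$. A plant model is a recursion $x_{k+1}=F(x_k,u_k,T_k)$. The exact model $F^e$ is given by the solution of \eqref{eq:plant}, and $F^{Euler}(x,u,T):=x+Tf(x,u)$. We consider controllers
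\begin{equation}\label{eq:ctrl}
w_k=h(x_k)+e_k,\qquad u_k=U(x_k,z_k,w_k,T_k),\qquad z_{k+1}=G(z_k,w_k,T_k),
\end{equation}
with disturbance $e_k\in\R^q$ and finite-dimensional internal state $z_k$.

If $h=0$ and $z$ is absent, then \eqref{eq:ctrl} is the law $U(x,e,T)$ of \citet{VCH}. We call this the \emph{basic case}. If $U$ ignores its first argument, then \eqref{eq:ctrl} is a general dynamic feedback of a noisy output. Components of $h$ that vanish identically can carry actuation errors.

With $\xi:=(x,z)$, a plant model $F$ and \eqref{eq:ctrl} form a closed-loop model
\begin{equation}\label{eq:model}
\xi_{k+1}=\bar F(\xi_k,e_k,T_k).
\end{equation}
Statements that mention no plant concern arbitrary maps $\bar F$. On each bounded set of states and inputs, a model need only be defined for small $T$.

\subsection{Definitions and stability properties}

\begin{assumption}\label{as:f}
On each compact subset of $\R^n\times\R^m$, the function $f$ is bounded and is Lipschitz in $x$ uniformly in $u$.
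\end{assumption}

\begin{assumption}\label{as:U}
The map $h$ is locally Lipschitz. There is $\phi\in\Kinf$ such that each $M\ge0$ admits $C,T^\circ>0$ for which
\begin{align}
|U(x,z,w,T)|&\le C,\label{eq:Ua}\\
|f(x,U(x,z,w,T))-f(y,U(y,z,w,T))|&\le C|x-y|,\label{eq:Ub}\\
|f(x,U(x,z,h(x)+e,T))|&\le C\big(|(x,z)|+\phi(|e|)\big)\label{eq:Uc}
\end{align}
whenever $x,y,z,w,e$ have norm at most $M$ and $T\in(0,T^\circ)$.
\end{assumption}

In the basic case these are the hypotheses of \citet[Theorem~3.9]{VCH}. In general, nothing is required of $G$, and $U$ need not be continuous in $(z,w,T)$. If $U$ ignores its first argument, then \eqref{eq:Ub} follows from \eqref{eq:Ua} and Assumption~\ref{as:f}.

\begin{definition}[\citealp{VH18,VCH}]
The model \eqref{eq:model} is semiglobally ISS-VSR (S-ISS-VSR) with $\beta\in\KL$ and $\gamma\in\Kinf$ if every $M,E\ge0$ admit $T^*>0$ such that
\[
|\xi_k|\le\beta(|\xi_0|,t_k)+\gamma(\|e\|_k)\qquad(k\ge0)
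\]
whenever $|\xi_0|\le M$, $\|e\|\le E$ and $\{T_i\}\in\Phi(T^*)$. When $\beta(r,t)=Kr\ee^{-\lambda t}$, the model is called SE-ISS-VSR with $(K,\lambda,\gamma)$.
\end{definition}

\begin{definition}
For $\beta\in\KL$ put $\ell_\beta(t):=\limsup_{r\to0^+}\beta(r,t)/r$. We call $\beta$ \emph{contractive} if $\ell_\beta(0)<\infty$ (linear overshoot) and $\ell_\beta(t)\to0$ as $t\to\infty$. Its local rate is then
\[
\lambda_\beta:=\sup_{t>0}\,t^{-1}\ln\big(1/\ell_\beta(t)\big)\in(0,\infty].
\]
\end{definition}

If $\beta(r,t)\le Kr\ee^{-\lambda t}$ for all small $r$ and all $t$, then $\beta$ is contractive and $\lambda_\beta\ge\lambda$. Decay from large initial states may be arbitrarily slow.

\begin{definition}[\citealp{VCH}]\label{def:old}
Let $\phi\in\Kinf$.
\begin{enumerate}[i)]
\item The pair $(\bar F^a,\bar F^b)$ is robustly equilibrium-preserving consistent (REPC) with $\phi$ if every $M,E\ge0$ admit $L,T^*>0$ and $\rho\in\Kinf$ such that, for $|\zeta|,|\xi|\le M$, $|e|\le E$ and $T\in(0,T^*)$,
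\begin{equation}\label{eq:repc}
|\bar F^a(\zeta,e,T)-\bar F^b(\xi,e,T)|\le(1+LT)|\zeta-\xi|+T\rho(T)\big(\max\{|\zeta|,|\xi|\}+\phi(|e|)\big).
\end{equation}
\item The pair has the multistep version of this property (REPMC) with $\phi$ if every $M,E\ge0$ and $\T,\eta>0$ admit $T^*>0$ such that the following holds. For all $M'\in[0,M]$ and $E'\in[0,E]$ there is a function $\alpha(\delta,T)\in[0,\infty]$, nondecreasing in $\delta$, with
\[
|\bar F^a(\zeta,e,T)-\bar F^b(\xi,e,T)|\le\alpha(|\zeta-\xi|,T)
\]
for $|\zeta|,|\xi|\le M'$, $|e|\le E'$ and $T\in(0,T^*)$, and whose iterates $\alpha_0:=0$, $\alpha_{k+1}:=\alpha(\alpha_k,T_k)$ satisfy $\alpha_k\le\eta M'+\phi(E')$ for $\{T_i\}\in\Phi(T^*)$ and $t_k\le\T$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:reading}
Item ii) spells out that one $T^*$ serves all $M'\le M$ and $E'\le E$. This is not written in \citet[Definition~3.3]{VCH}, but their Lemma~3.4 uses it and their proof that REPC implies REPMC provides it. It cannot be omitted. The scalar models $\bar F^a=(1-T)\xi$ and $\bar F^b=(1-T)\xi+2T\min\{|\xi|,T\}$ meet the requirement for each single pair $(M,E)$, with $\alpha(\delta,T)=\delta+2T\min\{M,T\}$. The first is SE-ISS-VSR, while the second has the fixed point $2T$.
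\end{remark}

\section{Main results}\label{sec:main}

\subsection{S-ISS-VSR via approximate discrete-time models}

REPMC compares two models driven by the same disturbance. Since an ISS estimate holds for all disturbances, the approximate model may be driven by a slightly different one.

\begin{definition}\label{def:shadow}
The model $\bar F^a$ \emph{shadows} $\bar F^b$ with residual $\sigma\in\Kinf$ if every $M,E\ge0$ and $\T,\eta>0$ admit $T^*>0$ with the following property. Let $\xi$ be a solution of $\bar F^b$ with $\|e\|\le E$ and $\{T_i\}\in\Phi(T^*)$, and let $k$ satisfy $t_k\le\T$ and $\|\xi\|_k\le M$. Then there is an input $\tilde e$ for which the solution $\zeta$ of $\bar F^a$ with the same initial state and periods satisfies
\begin{equation}\label{eq:shadow}
|\xi_k-\zeta_k|\le\eta\|\xi\|_k+\sigma(\|e\|_k),\qquad
\|\tilde e\|_k\le\|e\|_k+\eta\|\xi\|_k+\sigma(\|e\|_k).
\end{equation}
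The shadowing is \emph{strict} if one can always take $\tilde e=e$.
\end{definition}

\begin{lemma}\label{lem:repmc}
If $(\bar F^a,\bar F^b)$ is REPMC with $\phi$, then $\bar F^a$ strictly shadows $\bar F^b$ with residual $(1+\varepsilon)\phi$, for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Given $M,E,\T,\eta$, define $\eta'\in(0,1)$ by $\eta'/(1-\eta')=\min\{\eta,\varepsilon\}$. Take $T^*$ from REPMC for $\big((M+\phi(E))/(1-\eta'),E,\T,\eta'\big)$. For $\xi$ and $k$ as in Definition~\ref{def:shadow}, use the function $\alpha$ that belongs to $E':=\|e\|_k$ and $M':=(\|\xi\|_k+\phi(E'))/(1-\eta')$. If $j<k$ and $|\xi_j-\zeta_j|\le\alpha_j$, then $|\zeta_j|\le\|\xi\|_k+\eta'M'+\phi(E')=M'$, so $|\xi_{j+1}-\zeta_{j+1}|\le\alpha_{j+1}$. By induction, $|\xi_k-\zeta_k|\le\eta'M'+\phi(E')\le\eta\|\xi\|_k+(1+\varepsilon)\phi(E')$.
\end{proof}

We can now state the transfer theorem, which is proved in \ref{app:main}.

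\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}[i)]
\item $\bar F^a$ shadows $\bar F^b$ with residual $\sigma$;
\item $\bar F^a$ is S-ISS-VSR with $(\beta,\gamma)$, where $\beta$ is contractive;
\item the shadowing is strict, or $\gamma(s)=O(s)$.
\end{enumerate}
Then, for all $\varepsilon\in(0,1]$ and $\mu\in(0,\lambda_\beta)$, the model $\bar F^b$ is S-ISS-VSR with
\begin{equation}\label{eq:new}
\beta_b(r,t):=\beta(r,t)+\varepsilon r\ee^{-\mu t},\qquad \gamma_b:=(1+\varepsilon)\hat\gamma,
\end{equation}
where $\hat\gamma:=\gamma+\sigma$ in the strict case, and $\hat\gamma(s):=\gamma\big((1+\varepsilon)(s+\sigma(s))\big)+\sigma(s)$ otherwise.
\end{theorem}

Combining this with Lemma~\ref{lem:repmc} and renaming $\varepsilon$ gives the replacement for \eqref{eq:old}.

\begin{corollary}\label{cor:exp}
Let $(\bar F^a,\bar F^b)$ be REPMC with $\phi$, and let $\bar F^a$ be SE-ISS-VSR with $(K_a,\lambda_a,\gamma_a)$. For every $\varepsilon\in(0,\lambda_a)$, the model $\bar F^b$ is SE-ISS-VSR with
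\[
K_b=K_a+\varepsilon,\qquad\lambda_b=\lambda_a-\varepsilon,\qquad\gamma_b=(1+\varepsilon)(\gamma_a+\phi).
\]
\end{corollary}

\begin{remark}\label{rem:opt}
The case $\bar F^b=\bar F^a$ shows that no general result can do better than $K_a$ and $\lambda_a$. For the gain, take the scalar models $\bar F^a=(1-T)\xi+T\gamma_a(|e|)$ and $\bar F^b=\bar F^a+T\phi(|e|)$, with $T<1$. They are REPMC with $\phi$, as $\alpha(\delta,T)=(1-T)\delta+T\phi(E')$ shows. The first is SE-ISS-VSR with $(1,1,\gamma_a)$. Under a constant input and period, the second converges to $(\gamma_a+\phi)(|e|)$. This pair also violates \eqref{eq:repc} at $\zeta=\xi=0$, whichever functions are used there. Hence REPMC does not imply REPC, which answers a question in \citet[Section~3.2]{VCH}.
\end{remark}

\subsection{Sufficient conditions for shadowing}

A consistent Runge-Kutta model has real coefficients $a_{ij}$ and $b_i$, with $\sum_ib_i=1$, and is given by
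\begin{equation}\label{eq:rk}
Y_i=x+T\sum_{j=1}^sa_{ij}f(Y_j,u),\qquad F^{RK}(x,u,T):=x+T\sum_{i=1}^sb_if(Y_i,u).
\end{equation}
For an implicit method we use the stages with $\max_i|Y_i-x|\le1$. The next three results are proved in \ref{app:rk}.

\begin{lemma}\label{lem:rk}
Let Assumption~\ref{as:f} hold, and let $F$ be the exact model or a consistent Runge-Kutta model. Every $M\ge0$ admits $c,T^\circ>0$ such that, for $|x|,|u|\le M$ and $T\in(0,T^\circ)$, the value $F(x,u,T)$ is well defined and
\begin{equation}\label{eq:local}
|F(x,u,T)-x-Tf(x,u)|\le cT^2|f(x,u)|.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:rk}
Let Assumptions~\ref{as:f} and~\ref{as:U} hold, and let each of $F^a,F^b$ be the exact model or a consistent Runge-Kutta model. Then $\bar F^a$ shadows $\bar F^b$ with residual $\varepsilon\phi$, for every $\varepsilon>0$. In the basic case the shadowing is strict, and the pair is REPC with $\rho$ linear.
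\end{theorem}

The last assertion confirms the conjecture on implicit Runge-Kutta models in \citet[Section~5]{VCH}, where the backward Euler case is reported as known.

\begin{corollary}\label{cor:rk}
In the setting of Theorem~\ref{thm:rk}, let $\bar F^a$ be S-ISS-VSR with $(\beta,\gamma)$, where $\beta$ is contractive. Let $\varepsilon$, $\mu$ and $\beta_b$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[i)]
\item In the basic case, $\bar F^b$ is S-ISS-VSR with $\beta_b$ and $(1+\varepsilon)\gamma$. Here \eqref{eq:Uc} need not be assumed, since it holds automatically with $\phi=\gamma$.
\item In the general case, if $\gamma(s)=O(s)$, then $\bar F^b$ is S-ISS-VSR with $\beta_b$ and
\[
\gamma_b(s)=(1+\varepsilon)\,\gamma\big((1+\varepsilon)s+\varepsilon\phi(s)\big)+\varepsilon\phi(s).
\]
\end{enumerate}
\end{corollary}

The roles of the models can be exchanged. Thus, when Assumptions~\ref{as:f} and~\ref{as:U} hold with $\phi(s)=s$, the exact model is SE-ISS-VSR with an $O(s)$ gain if and only if any one consistent Runge-Kutta model is.

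\subsection{Necessity of the conditions}

We next ask which estimates for the Euler model are, by themselves, enough to certify the exact model. Call $(\beta,\gamma)$ \emph{reliable} for a class of loops if the following holds for every loop in the class: whenever $\bar F^{Euler}$ is S-ISS-VSR with $(C\beta,C\gamma)$ for some $C\ge1$, the model $\bar F^e$ is S-ISS-VSR with some pair of functions.

\begin{theorem}\label{thm:nec}
Let $\beta\in\KL$ and $\gamma\in\Kinf$ satisfy $\ell_\beta(0)<\infty$, $\beta(r,t)\ge r\ee^{-t}$ and $\gamma(s)\ge s$. Consider the loops that satisfy Assumptions~\ref{as:f} and~\ref{as:U}.
\begin{enumerate}[i)]
\item $(\beta,\gamma)$ is reliable for the loops in the basic case if and only if $\beta$ is contractive.
\item $(\beta,\gamma)$ is reliable for all the loops if and only if $\beta$ is contractive and $\gamma(s)=O(s)$.
\end{enumerate}
\end{theorem}

The proof, in \ref{app:nec}, needs only one linear planar plant and static laws. The two lower bounds are a normalization: replacing $\beta$ by $\max\{\beta,r\ee^{-t}\}$ and $\gamma$ by $\max\{\gamma,s\}$ affects neither contractivity nor the $O(s)$ property. The theorem concerns guarantees for a whole class. An individual loop, such as $\dot x=u$ with $u=-x^3$, can have stable Euler and exact models without admitting a contractive $\beta$.

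\subsection{Admissible sampling periods}

Under REPC, an overshoot $K>1$ can be kept exactly and the sampling period can be made explicit.

\begin{theorem}\label{thm:period}
Let $(\bar F^a,\bar F^b)$ be REPC with $\phi$, and let $\bar F^a$ be SE-ISS-VSR with $(K,\lambda,\gamma)$, where $K>1$. For $\mu\in(0,\lambda)$ put
\[
\delta:=K^{-\mu/(\lambda-\mu)},\qquad\gamma_b:=\frac{(1+\delta)\gamma+\delta\phi}{1-\delta}.
\]
Then $\bar F^b$ is SE-ISS-VSR with $(K,\mu,\gamma_b)$. More precisely, given $M,E\ge0$, take $R\ge K(KM+\gamma_b(E))+\gamma(E)$. Let $L,\rho,T^\circ$ be such that \eqref{eq:repc} and the estimate for $\bar F^a$ hold for the bounds $(R,E)$ and periods below $T^\circ$. Put
\[
\Lambda:=L+\lambda,\qquad\kappa:=\frac{L+\lambda}{\lambda-\mu}.
\]
Then the estimate for $\bar F^b$ holds for $(M,E)$ with any $T^*\le\min\{T^\circ,1/\Lambda\}$ such that
\begin{equation}\label{eq:period}
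\rho(T^*)\le\frac{\Lambda\,K^{-\kappa}}{45\,\kappa\,(2+\kappa\ln K)}.
\end{equation}
\end{theorem}

The factor $K^{-\kappa}$ comes from a Gronwall estimate, but it cannot be avoided.

\begin{theorem}\label{thm:sharp}
For all $K>1$ and $\theta\in(0,1)$ there is $\kappa_0$ with the following property. For any $L,\lambda>0$, with $\Lambda:=L+\lambda$, there are a linear planar plant and a law $U(x,T)$, globally Lipschitz in $x$ uniformly in $T<1/\Lambda$, such that
\begin{enumerate}[i)]
\item all solutions of $\bar F^{Euler}$ satisfy $|x_k|\le K|x_0|\ee^{-\lambda t_k}$;
\item $(\bar F^{Euler},\bar F^e)$ satisfies \eqref{eq:repc} for all states and all $T<1/\Lambda$, with the constant $L$ and $\rho(T)=4\Lambda^2T$;
\item if $\mu\in[0,\lambda)$ and $\kappa:=\Lambda/(\lambda-\mu)\ge\kappa_0$, then under the constant period $T=K^{-\theta\kappa}/\Lambda$ every nonzero solution of $\bar F^e$ satisfies $|x_k|\ee^{\mu t_k}\to\infty$.
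\end{enumerate}
\end{theorem}

The proofs are in \ref{app:period} and \ref{app:sharp}. Taking $\mu=0$ in iii) shows that stability itself may require a period that is exponentially small in $L/\lambda$. At the other extreme, fix $M$, $E$ and $R:=K(KM+3\gamma(E)+\phi(E))+\gamma(E)$, which is admissible once $\delta\le1/2$. Solving \eqref{eq:period} for $\mu$ gives the guaranteed rate
\[
\mu=\lambda-(1+o(1))\,\frac{(L+\lambda)\ln K}{\ln(1/\rho(T^*))}\qquad(T^*\to0).
\]
By Theorem~\ref{thm:sharp}, the constant $(L+\lambda)\ln K$ cannot be lowered.

\subsection{Intersample bound}

The passage to continuous time follows the pattern of \citet{NTS99}. Condition \eqref{eq:Uc} removes the offset that appears in \citet[Lemma~3.11]{VCH} for laws that depend on $T$.

\begin{lemma}
Let Assumptions~\ref{as:f} and~\ref{as:U} hold, and let $\bar F^e$ be S-ISS-VSR with $(\beta,\gamma)$. All $M,E\ge0$ and $\varepsilon>0$ admit $T^*>0$ such that
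\[
|x(t)|\le(1+\varepsilon)\big[\beta(|\xi_0|,\max\{t-\varepsilon,0\})+\gamma(\|e\|_k)\big]+\varepsilon\phi(|e_k|)
\]
for $t\in[t_k,t_{k+1}]$, $|\xi_0|\le M$, $\|e\|\le E$ and $\{T_i\}\in\Phi(T^*)$.
\end{lemma}

\begin{proof}
For small $T^*$ we have $|\xi_k|\le\beta(M,0)+\gamma(E)$. Then \eqref{eq:D} in the Appendix and \eqref{eq:Uc} give $|x(t)-x_k|\le2CT^*(|\xi_k|+\phi(|e_k|))$. Require $2CT^*\le\varepsilon$ and $T^*\le\varepsilon$.
\end{proof}

\section{Example}\label{sec:ex}

Take the plant $\dot x=x^3+u$ studied by \citet{VCH}, now with the quantized law
\[
u=-2v^3-2v,\qquad v=Q(x+e).
\]
Here $Q:\R\to\R$ is any function with $|Q(y)-y|\le|y|/10$. Assumptions~\ref{as:f} and~\ref{as:U} hold with $h(x)=x$ and $\phi(s)=s$.

Fix $M,E$, and consider an Euler step from $|x|\le\max\{M,11E\}$ with $|e|\le E'\le E$. If $|x|\ge10E'$, then $v=cx$ for some $c\in[0.81,1.21]$, and the next state is $\big(1-T[(2c^3-1)x^2+2c]\big)x$. Since $2c^3>1$, the factor lies in $[0,1-1.6T]$ for small $T$. If $|x|<10E'$, then $|x^3+u|\le C(E)E'$, so the next state has modulus at most $11E'$ when $T\le1/C(E)$. Therefore
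\[
|x_k|\le\max\{|x_0|\ee^{-1.6t_k},\,11\|e\|_k\}.
\]
By Corollary~\ref{cor:rk}~ii), the exact model is SE-ISS-VSR with overshoot $1+\varepsilon$, rate $1.6-\varepsilon$ and gain $(11+\varepsilon)s$, for every small $\varepsilon>0$.

REPMC can fail here. Let $Q(y)=1.05y$ for $y\le1$ and $Q(y)=y$ for $y>1$, and let $e=0$. The closed-loop velocity jumps from about $-3.415$ at $x=1$ to $-3$ just to the right. Hence there is $\delta_0\in(0,1/8]$ such that
\[
\bar F^{Euler}(1+\delta,0,T)-\bar F^e(1,0,T)\ge\delta+T/4
\]
for $\delta\in(0,\delta_0]$ and small $T$. The two models also differ at $x=1$ by a nonzero term of order $T^2$. Any $\alpha$ that is admissible for $M'=2$ and $E'=0$ thus has $\alpha(0,T)>0$ and $\alpha(\delta,T)\ge\min\{\delta,\delta_0\}+T/4$ for $\delta>0$. With $T_i=1/k$ and $k$ large we get $\alpha_k\ge\delta_0$. This contradicts REPMC for $\T=1$ and $\eta<\delta_0/2$.

\section{Conclusions}\label{sec:concl}

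Under Assumptions~\ref{as:f} and~\ref{as:U}, an ISS estimate with a contractive transient passes between the exact model and any consistent Runge-Kutta model with arbitrarily small changes. In the basic case nothing more is needed. For irregular feedback of a noisy measurement the gain must also be $O(s)$. Neither condition can be relaxed in the sense of Theorem~\ref{thm:nec}.

Under REPC, we have also identified the worst-case exponent of the admissible sampling period, for fixed $K>1$ as $\kappa\to\infty$. The loop that attains it is Lipschitz but not differentiable at the origin. The corresponding worst case for smooth loops is not determined here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: an estimate on windows.} We claim that all $R,\T,\eta>0$ and $E\ge0$ admit $T^*>0$ such that the solutions of $\bar F^b$ with $\|e\|\le E$ and $\{T_i\}\in\Phi(T^*)$ satisfy
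\begin{equation}\label{eq:W}
|\xi_k|\le\beta(|\xi_j|,t_k-t_j)+\hat\gamma(\|e\|_k)+\eta\,m_{jk},\qquad m_{jk}:=\max_{j\le i<k}|\xi_i|,
\end{equation}
whenever $j\le k$, $t_k-t_j\le\T$ and $m_{jk}\le R$. Here $m_{kk}:=0$.

For $j=k$ the claim holds because ii) forces $\beta(r,0)\ge r$. For $j<k$, apply Definition~\ref{def:shadow} to the solution that starts at index $j$, with accuracy $\eta'\le1$. The resulting input is bounded by $E+R+\sigma(E)$ on the window, and may be set to zero afterwards. So the estimate ii) applies to $\zeta$ if $T^*$ is small. In the strict case, \eqref{eq:W} follows with $\eta'\le\eta$. Otherwise, choose $\Gamma$ with $\gamma(s)\le\Gamma s$ on $[0,(1+1/\varepsilon)R]$. Since $a+b\le\max\{(1+\varepsilon)a,(1+1/\varepsilon)b\}$ for $a,b\ge0$,
\[
\gamma\big(s+\sigma(s)+\eta'm_{jk}\big)\le\gamma\big((1+\varepsilon)(s+\sigma(s))\big)+\Gamma(1+1/\varepsilon)\eta'm_{jk}.
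\]
It then suffices to take $\eta'\big(1+\Gamma(1+1/\varepsilon)\big)\le\eta$.

\emph{Step 2: choice of constants.} Take $\nu\in(\mu,\lambda_\beta)$ and $\tau_0>0$ with $\ell_\beta(\tau_0)<\ee^{-\nu\tau_0}$. There are $\bar T\in(0,1]$, $r_0>0$ and $q_1<q_2:=\ee^{-\nu(\tau_0+\bar T)}$ such that $\beta(r,\tau_0)\le q_1r$ on $[0,r_0]$.

Given $M,E$, put $R:=\beta(M,0)+M+2\hat\gamma(E)+1$, and take $C\ge1$ with $\beta(r,0)\le Cr$ on $[0,R]$. Choose $\delta>0$ with
\[
2\delta(C+1)\le1,\qquad2\delta(C+1)M\le\frac{\varepsilon r_0}{8},\qquad\delta\Big(1+\frac4{1-q_2}\Big)\le\frac\varepsilon2.
\]
In particular $5\delta\le\varepsilon/2$. There is $\tau>0$ with $\beta(r,\tau)\le\delta r$ on $[0,R]$. Indeed, contractivity gives this on some interval $[0,r_1]$, and we can then increase $\tau$ until $\beta(R,\tau)\le\delta r_1$.

Put $S:=\tau+\tau_0+1$ and $D:=(C+1)\ee^{\nu S}$, and choose $\T\ge S$ with $D\ee^{\nu S}\ee^{-(\nu-\mu)\T}\le\varepsilon$. Finally put $\omega:=\min\{\delta,\,q_2-q_1,\,\varepsilon\ee^{-\mu\T}\}$, and take $T^*\le\bar T$ from Step~1 with $\eta:=\omega/(2C)$.

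Fix a solution with $r:=|\xi_0|\le M$, $\|e\|\le E$ and $\{T_i\}\in\Phi(T^*)$, and put $g:=\hat\gamma(\|e\|)$. By causality it is enough to prove
\begin{equation}\label{eq:goal}
|\xi_k|\le\beta(r,t_k)+\varepsilon r\ee^{-\mu t_k}+(1+\varepsilon)g.
\end{equation}
If $t_k-t_j\le\T$ and $m_{jk}\le R$, then \eqref{eq:W}, applied at the indices $j,\dots,k-1$, gives $m_{jk}\le C|\xi_j|+g+m_{jk}/2$. Inserting this in \eqref{eq:W} yields
\begin{equation}\label{eq:W2}
|\xi_k|\le\beta(|\xi_j|,t_k-t_j)+\omega|\xi_j|+(1+\delta)g.
\end{equation}

\emph{Step 3: boundedness.} We show by induction that $|\xi_k|\le\beta(r,0)+r+2g$. This quantity is at most $R$ and at most $(C+1)r+2g$, so the induction hypothesis makes \eqref{eq:W2} available. If $t_k<\tau$, use \eqref{eq:W2} with $j=0$. If $t_k\ge\tau$, choose $j$ with $t_k-t_j\in[\tau,\tau+1]$. Then
\begin{equation}\label{eq:long}
|\xi_k|\le2\delta|\xi_j|+(1+\delta)g\le2\delta(C+1)r+(1+5\delta)g\le r+2g.
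\end{equation}

\emph{Step 4: decay.} For $t_k\le\T$, inequality \eqref{eq:W2} with $j=0$ gives \eqref{eq:goal}. Let $t_k>\T$. If $g\ge r_0/4$, then $2\delta(C+1)r\le\varepsilon g/2$, and \eqref{eq:long} gives $|\xi_k|\le(1+\varepsilon)g$.

Suppose that $g<r_0/4$. By \eqref{eq:long}, $|\xi_i|\le r_0$ whenever $t_i\ge\tau$. For $t_i\ge S$, choose $j$ with $t_i-t_j\in[\tau_0,\tau_0+\bar T]$. Then $t_j\ge\tau$, and \eqref{eq:W2} gives $|\xi_i|\le q_2|\xi_j|+2g$, where $q_2\le\ee^{-\nu(t_i-t_j)}$. Induction, with Step~3 covering the indices for which $t_i<S$, now yields
\[
|\xi_i|\le Dr\ee^{-\nu t_i}+\frac{2g}{1-q_2}\qquad(i\ge0).
\]
Substituting this into the first inequality of \eqref{eq:long}, we obtain
\[
|\xi_k|\le D\ee^{\nu S}r\ee^{-\nu t_k}+\Big(1+\delta+\frac{4\delta}{1-q_2}\Big)g\le\varepsilon r\ee^{-\mu t_k}+(1+\varepsilon)g.
\]
This proves \eqref{eq:goal}.\qed

\section{Proofs of Lemma~\ref{lem:rk}, Theorem~\ref{thm:rk} and Corollary~\ref{cor:rk}}\label{app:rk}

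\begin{proof}[Proof of Lemma~\ref{lem:rk}]
Let $C_f$ and $L_f$ be a bound and a Lipschitz constant for $f$ on $\{|x|\le M+1,\ |u|\le M\}$. Put $A:=\max\{1,\max_i\sum_j|a_{ij}|\}$ for a Runge-Kutta model and $A:=1$ for the exact model. Let $TA\max\{C_f,2L_f\}<1$.

The stage equations in \eqref{eq:rk} define a contraction of the set $\{\max_i|Y_i-x|\le1\}$, so they have exactly one solution there. Put $D:=\max_i|Y_i-x|$. Likewise, the solution of \eqref{eq:plant} stays within distance $1$ of $x$ on $[0,T]$, and for the exact model we put $D:=\max_{t\le T}|x(t)-x|$. In both cases $D\le TA(|f(x,u)|+L_fD)$, whence
\begin{equation}\label{eq:D}
D\le2AT|f(x,u)|.
\end{equation}
The left side of \eqref{eq:local} is at most $TL_fD\sum_i|b_i|$ in the first case and $TL_fD$ in the second. (The second case is also \citealp[Lemma~3.8]{VCH}.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rk}]
Let $\xi=(x,z)$ and $k$ be as in Definition~\ref{def:shadow}, and put $w_i:=h(x_i)+e_i$. We feed these same measurements to the other model. Set $y_0:=x_0$ and
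\[
y_{i+1}:=F^a\big(y_i,U(y_i,z_i,w_i,T_i),T_i\big),\qquad\tilde e_i:=e_i+h(x_i)-h(y_i).
\]
Since $h(y_i)+\tilde e_i=w_i$, the sequence $\zeta:=(y,z)$ is the solution of $\bar F^a$ with input $\tilde e$.

Put $\Delta_i:=|x_i-y_i|$, $f^x_i:=f(x_i,U(x_i,z_i,w_i,T_i))$ and $f^y_i:=f(y_i,U(y_i,z_i,w_i,T_i))$. While $i<k$ and $\Delta_i\le1$, all arguments lie in a ball that depends only on $M$ and $E$. So Assumption~\ref{as:U} and Lemma~\ref{lem:rk} apply with fixed constants $C$ and $c$. For small $T^*$, with $cT^*\le1$,
\begin{align}
\Delta_{i+1}&\le\Delta_i+T_i|f^x_i-f^y_i|+cT_i^2(|f^x_i|+|f^y_i|)\notag\\
&\le(1+2CT_i)\Delta_i+2cCT_i^2\big(|\xi_i|+\phi(|e_i|)\big).\label{eq:step}
\end{align}
Put $\omega:=2cCT^*\T\ee^{2C\T}$, and let $L_h\ge1$ be a Lipschitz constant of $h$ on the ball of radius $M+1$. Decrease $T^*$ until $\omega(M+\phi(E))\le1$ and $\omega L_h\le\min\{\eta,\varepsilon\}$. Iterating \eqref{eq:step} gives
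\[
\Delta_j\le\omega\big(\|\xi\|_k+\phi(\|e\|_k)\big)\le1
\]
successively for $j=0,\dots,k$. As $|\tilde e_j-e_j|\le L_h\Delta_j$, both inequalities in \eqref{eq:shadow} hold with $\sigma=\varepsilon\phi$.

In the basic case $\tilde e=e$. The computation \eqref{eq:step}, applied to any two states in a ball, then gives \eqref{eq:repc} with $L=2C$ and $\rho(T)=2cCT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rk}]
Item ii) follows from Theorems~\ref{thm:main} and~\ref{thm:rk} with $\sigma=\varepsilon\phi/2$. Item i) follows in the same way, after renaming $\varepsilon$, once \eqref{eq:Uc} is known with $\phi=\gamma$.

Let $|e|\le M$, and run $\bar F^a$ from $x_0=0$ with the constant input $e$ and a constant period $T$, small in terms of $M$. Then $|x_k|\le\gamma(|e|)$ for all $k$. Put $v:=f(0,U(0,e,T))$. By \eqref{eq:Ub} and \eqref{eq:local}, with $cT\le1/2$,
\[
|x_{k+1}-x_k-Tv|\le T\big(|v|/2+2C\gamma(|e|)\big).
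\]
Hence $\gamma(|e|)\ge|x_k|\ge kT\big(|v|/2-2C\gamma(|e|)\big)$ for all $k$, which forces $|v|\le4C\gamma(|e|)$. Together with \eqref{eq:Ub}, this gives \eqref{eq:Uc} with $\phi=\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

Sufficiency is Corollary~\ref{cor:rk}. For necessity we use the plant
\begin{equation}\label{eq:osc}
\dot x=f(x,u):=-\ii x+u,\qquad x,u\in\mathbb{C},
\end{equation}
whose exact model is
\[
F^e(x,u,T)=x+T\chi(T)f(x,u),\qquad\chi(T):=\frac{1-\ee^{-\ii T}}{\ii T}.
\]
Let $X$ be a globally Lipschitz vector field with $X(0)=0$ and flow $\Psi_t$. The law
\begin{equation}\label{eq:match}
U(x,T):=\ii x+\frac{\Psi_T(x)-x}{T}=\ii x+\frac1T\int_0^TX(\Psi_t(x))\,dt
\end{equation}
vanishes at $0$ and is globally Lipschitz, uniformly in $T\le1$. It defines a loop in the basic case, with
\begin{equation}\label{eq:two}
\bar F^{Euler}=\Psi_T(x),\qquad\bar F^e=x+\chi(T)(\Psi_T(x)-x).
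\end{equation}

\emph{Case 1: $\beta$ is not contractive.} Since $\ell_\beta$ is nonincreasing, there is $c\in(0,1)$ with $\ell_\beta(t)>c$ for all $t$. Choose $r_n=\ee^{s_n}$, $n\ge1$, with
\[
s_{n+1}<s_n-2,\qquad\beta\big(r_n,2n(n+1)\big)\ge cr_n.
\]
Define the $2$-Lipschitz function $a$ by $a(s):=\frac1n+(2-\frac1n)|s-s_n-1|$ on $I_n:=[s_n,s_n+2]$, and $a:=2$ elsewhere. Use \eqref{eq:match} with the globally Lipschitz field $X(x):=(\ii-a(\ln|x|))x$.

For $x\ne0$, the function $s(t):=\ln|\Psi_t(x)|$ solves $\dot s=-a(s)$ and spends at most $2n$ time units in $I_n$. If it meets no $I_n$ during $[0,t]$, then $|\Psi_t(x)|=|x|\ee^{-2t}$. Otherwise let $n$ be the largest index met. For $t\ge2n(n+1)$ we have
\[
|\Psi_t(x)|\le|x|\ee^{-2(t-n(n+1))}\le|x|\ee^{-t}.
\]
For smaller $t$ we use $|x|\ge r_n$ to get $|\Psi_t(x)|\le\ee^2r_n\le(\ee^2/c)\beta(|x|,t)$. So $\bar F^{Euler}$ is S-ISS-VSR with $(\ee^2/c)\beta$ and any gain.

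The exact model multiplies $x$ by $1+\chi(T)(\ee^{T(\ii-\bar a)}-1)$. Here $\bar a$ is the mean of $a(s(t))$ over $[0,T]$, a continuous function of $|x|$. Fix a small $T$. At $|x|=\ee^4r_1$ we have $\bar a=2$, and the multiplier $1+T(\ii-2)+O(T^2)$ has modulus below $1$. At $|x|=\ee r_n$ we have $\bar a\le\ee^{2T}/n$. As $n\to\infty$ the multiplier therefore tends to $1+\ii(2-2\cos T)/T$, whose modulus exceeds $1$. By continuity, some circle of radius in $(0,\ee^4r_1)$ is invariant. This holds for every small $T$, so $\bar F^e$ is not S-ISS-VSR.

\emph{Case 2: $\gamma$ is not $O(s)$.} Choose $s_n\to0^+$ such that, with $r_n:=\gamma(s_n)$, the numbers $\tau_n:=\sqrt{s_n/r_n}$ are strictly decreasing and at most $2^{-n}/100$. Let $h(x):=x$ and $U(w,T):=(\ii+c(w,T))w$, where
\[
c(w,T):=\begin{cases}\ii\ee^{\ii T}&\text{if }(|w|,T)=(r_n,\tau_n)\text{ for some }n,\\-2&\text{otherwise.}\end{cases}
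\]
We speak of a step of level $n$ and an ordinary step, respectively. The closed-loop velocity is $cx+(\ii+c)e$, so Assumption~\ref{as:U} holds with $\phi(s)=s$. For $e=0$, $T=\tau_n$ and $|x|=r_n$, the exact model multiplies $x$ by $1+T\chi(T)\ii\ee^{\ii T}=\ee^{\ii T}$. Hence $\bar F^e$ is not S-ISS-VSR.

Consider now an Euler step $x\mapsto x^+$ with $T<1/3$ and $|e|\le E$. It satisfies $|x^+|\le|1+Tc||x|+3TE$. For a step of level $n$,
\[
|1+Tc|=(1-2T\sin T+T^2)^{1/2}\le1-0.45T^2.
\]
Thus $|1+Tc|\le1$ for every step, and $|x|\le3\gamma(E)$ implies $|x^+|\le4\gamma(E)$.

Let $|x|>3\gamma(E)$. An ordinary step gives $|x^+|\le(1-T)|x|$. For a step of level $n$ we have $r_n\ge|x|-E>\gamma(E)$, so $E<s_n$ and $|x|\in[r_n-s_n,r_n+s_n]$. Consequently
\[
|x^+|\le|x|-0.45\tau_n^2(r_n-s_n)+3\tau_ns_n\le|x|-s_n/3.
\]

It follows that the ball of radius $4\gamma(E)$ is invariant and that the modulus decreases outside it. Before a solution enters this ball, it makes at most seven steps of each level. These last at most $7\sum_n\tau_n<1$ time units in total. Taking $E=\|e\|_k$, we obtain
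\[
|x_k|\le\max\{\ee^{1-t_k}|x_0|,\,4\gamma(\|e\|_k)\}.
\]
So $\bar F^{Euler}$ is S-ISS-VSR with $(4\beta,4\gamma)$.

Case~1 proves necessity in i), and the two cases together prove it in ii).\qed

\section{Proof of Theorem~\ref{thm:period}}\label{app:period}

Put $d:=\lambda-\mu$, $\bar\rho:=\rho(T^*)$, $S:=(2+\kappa\ln K)/\Lambda=(\ln K)/d+2/\Lambda$ and $\omega:=\bar\rho\,\ee^{(L+\bar\rho)S}$. By \eqref{eq:period}, $\bar\rho S\le K^{-\kappa}/(45\kappa)\le1$. Also $(L+\mu)S\le2+(\kappa-1)\ln K$. Since $\kappa>1$,
\begin{equation}\label{eq:small}
K\omega S\ee^{\mu S}\le\frac{\ee^3}{45\kappa}\le\frac1{2\kappa}\le1-\ee^{-1/\kappa}.
\end{equation}
In particular $\omega S\le\ee^{-\mu S}\le\delta$. For $t\in[0,S]$, inequality \eqref{eq:small}, the bound $dS\ge1/\kappa$ and concavity give $\omega t\ee^{\mu t}\le(t/S)(1-\ee^{-dS})\le1-\ee^{-dt}$. For $t\ge S-1/\Lambda$ we have $K\ee^{-dt}\le\ee^{-1/\kappa}$. Therefore
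\begin{align}
\ee^{-\lambda t}+\omega t&\le\ee^{-\mu t}&&(0\le t\le S),\label{eq:s1}\\
K(\ee^{-\lambda t}+\omega t)&\le\ee^{-\mu t}\le\delta&&(S-1/\Lambda\le t\le S).\label{eq:s2}
\end{align}

We prove $|\xi_k|\le K|\xi_0|\ee^{-\mu t_k}+\gamma_b(\|e\|_k)$ by induction on $k$; the case $k=0$ is trivial. Let $j<k$ satisfy $t:=t_k-t_j\le S$, and put $s:=\|e\|_k$. Let $\zeta$ solve $\bar F^a$ from $\zeta_j=\xi_j$ with the same input and periods. By the induction hypothesis, $|\xi_i|\le KM+\gamma_b(E)\le R$ and $|\zeta_i|\le K|\xi_j|+\gamma(s)\le R$ for $j\le i<k$. With $\Delta_i:=|\xi_i-\zeta_i|$, inequality \eqref{eq:repc} gives
\[
\Delta_{i+1}\le\big(1+(L+\bar\rho)T_i\big)\Delta_i+T_i\bar\rho\big(K|\xi_j|+\gamma(s)+\phi(s)\big).
\]
Hence $\Delta_k\le\omega t\big(K|\xi_j|+\gamma(s)+\phi(s)\big)$, and
\[
|\xi_k|\le K(\ee^{-\lambda t}+\omega t)|\xi_j|+(1-\delta)\gamma_b(s).
\]
If $t_k\le S$, take $j=0$ and use \eqref{eq:s1}. Otherwise take $j$ with $t\in[S-1/\Lambda,S]$. Then \eqref{eq:s2} and the induction hypothesis give
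\[
|\xi_k|\le K|\xi_0|\ee^{-\mu t_k}+\delta\gamma_b(s)+(1-\delta)\gamma_b(s),
\]
as required.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

After rescaling time we may assume that $\Lambda=1$, so that $\lambda\in(0,1)$ and $L=1-\lambda$.

\emph{Construction.} Fix $N\ge1$ with $\theta(1+1/N)<1$. Fix a smooth nondecreasing $p:\R\to\R$ that is constant on $[-1,1]$ and satisfies $p(\vartheta+2\pi)=p(\vartheta)+\ln K$. Choose $b_0\in(0,1)$ with $b_0(p'+|p''|/2)\le1$. Define $2\pi$-periodic functions by
\[
b(\vartheta):=\min\{\vartheta,\,b_0,\,N(2\pi-\vartheta)\}\quad(0\le\vartheta\le2\pi),\qquad a:=b_0p'=bp'.
\]
We use the plant \eqref{eq:osc} and the law \eqref{eq:match} for the globally Lipschitz field
\[
X(x):=\big(-\lambda+a(\vartheta)+\ii b(\vartheta)\big)x,\qquad\vartheta:=\arg x.
\]
Below, $C$ and the constants in $O(\cdot)$ depend only on $K$ and $\theta$, and $C$ may change from line to line.

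\emph{Item i).} Along the flow, $\dot\vartheta=b(\vartheta)$ and $\frac{d}{dt}\ln|x|=-\lambda+\frac{d}{dt}p(\vartheta)$. The angle cannot cross a multiple of $2\pi$, so $p(\vartheta)$ increases by at most $\ln K$. Thus $|\Psi_t(x)|\le K|x|\ee^{-\lambda t}$, and i) follows from \eqref{eq:two}.

\emph{Item ii).} Off finitely many rays, the symmetric part of the Jacobian of $X$ in the polar frame is
\[
-\lambda I+\begin{pmatrix}a&a'/2\\a'/2&a+b'\end{pmatrix}.
\]
On $(1,2\pi-1)$ we have $b'=0$ and $a+|a'|/2\le1$. On the rest of the period, $a=a'=0$ and $b'\le1$. So the largest eigenvalue is at most $L$. Integration along segments, and continuity, give $\langle X(x)-X(y),x-y\rangle\le L|x-y|^2$. For $T\le1$, the map $\Psi_T$ therefore has Lipschitz constant at most $\ee^{LT}\le1+LT+T^2$.

Write $\Psi_T(x)=\ee^{Tv}x$ with $v:=-\lambda+\bar a+\ii\bar b$, where bars denote means along the flow over $[0,T]$. Then $|v|\le\sqrt2$ and $\operatorname{Re}v\le1$, so $|\Psi_T(x)-x|\le4T|x|$. Since $|\chi(T)-1|\le T/2$, formula \eqref{eq:two} shows that the Euler image of $y$ and the exact image of $x$ differ by at most
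\[
(1+LT)|x-y|+4T^2\max\{|x|,|y|\}.
\]

\emph{Item iii).} The exact model multiplies $x$ by $\ee^{Tv}\big[1+(\chi(T)-1)(1-\ee^{-Tv})\big]$. Since $\chi(T)=1-\ii T/2+O(T^2)$, a logarithm of this multiplier is
\begin{equation}\label{eq:log}
Tv-\tfrac{\ii}{2}T^2v+O(T^3|v|).
\end{equation}
Let $\vartheta_k$ be the corresponding lift of $\arg x_k$. We have $0\le\bar a\le C\bar b$ and $|v|\le\lambda+C\bar b$. Because $b$ is $N$-Lipschitz, we also have $\bar b\ge\ee^{-NT}b(\vartheta_k)$. For small $T$, the imaginary part of \eqref{eq:log} thus gives
\[
\vartheta_{k+1}-\vartheta_k=T\bar b+\tfrac12T^2(\lambda-\bar a)+O\big(T^3(\lambda+\bar b)\big)\ge(1-CT)\,T\,B(\vartheta_k),
\]
where $B:=b+\lambda T/4$. So the exact model, unlike the Euler model, keeps turning.

Put $H(\vartheta):=\int_0^\vartheta ds/B(s)$. On $[\vartheta_k,\vartheta_k+TB(\vartheta_k)]$ we have $B\le(1+NT)B(\vartheta_k)$, whence $H(\vartheta_{k+1})-H(\vartheta_k)\ge(1-CT)T$. The angle therefore completes at least $(1-CT)t_k/H(2\pi)-1$ full turns by time $t_k$. Direct integration gives
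\[
H(2\pi)\le\Big(1+\frac1N\Big)\ln\frac1{\lambda T}+C.
\]

Next, $T\bar a=p(\vartheta_k+T\bar b)-p(\vartheta_k)$ and $\vartheta_{k+1}=\vartheta_k+T\bar b+O(T^2)$. The real part of \eqref{eq:log} then gives
\[
\ln|x_{k+1}|-\ln|x_k|=-\lambda T+p(\vartheta_{k+1})-p(\vartheta_k)+O(T^2).
\]
Each full turn increases $p$ by $\ln K$. Summing over $k$, we obtain
\begin{equation}\label{eq:rate}
\liminf_{k\to\infty}\frac{\ln|x_k|}{t_k}\ge-\lambda+J,\qquad
J:=\frac{(1-CT)\ln K}{(1+1/N)\ln(1/(\lambda T))+C}-CT.
\end{equation}
Finally let $T=K^{-\theta\kappa}$. Since $\lambda\ge\lambda-\mu=1/\kappa$, we have $\ln(1/(\lambda T))\le\theta\kappa\ln K+\ln\kappa$. Hence $\kappa J$ is bounded below by a function of $\kappa$, independent of $\lambda$, that tends to $1/(\theta(1+1/N))>1$ as $\kappa\to\infty$. For $\kappa\ge\kappa_0(K,\theta)$, the lower bound in \eqref{eq:rate} therefore exceeds $-\lambda+1/\kappa=-\mu$.\qed

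\end{document}
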